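\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{A universality theorem for ordering events with some implications for correlation inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $U_1,U_2,\ldots$ be i.i.d.\ uniform on $[0,1]$, and let $R$ be an event of positive probability determined by the relative order of finitely many of them. We condition on an intersection of relabelled copies of $R$, involving any number of variables, and ask which laws of $(U_1,\ldots,U_m)$ result. We prove a dichotomy. Either $R$ is defined by a partial order, or the closure of these laws in total variation consists of all absolutely continuous laws that have the symmetries of $R$. The only symmetries that matter are reflection and rotation modulo one. The theorem extends to families of events and to nonnegative weights, and exactly six classes of laws occur. It follows that the XYZ inequality, and likewise the unimodality of ranks, holds under all such conditionings if and only if $R$ is defined by a partial order or is rotation invariant. We also show that for i.i.d.\ uniform points in $[0,1]^k$ with $k\geq2$, conditioning on domination and non-domination relations approximates every absolutely continuous law of the first $m$ points that is symmetric in the $k$ coordinates.
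\end{abstract}

\section{Introduction}
Write $[n]\equiv\{1,\ldots,n\}$, let $S_n$ be the symmetric group, and let $U_1,U_2,\ldots$ be i.i.d.\ uniform on $[0,1]$. An \emph{ordering event} is an event determined by the relative order of finitely many $U_i$. An intersection of comparisons $\{U_i<U_j\}$ is a \emph{poset event}, and a union of comparisons is a \emph{clause}.

Conditioning on a poset event $E$ produces a uniformly random linear extension. The conditional law obeys strong inequalities, however large the poset is. Shepp's XYZ inequality \cite{shepp} states that
\begin{equation}\label{eq:xyz}
P(U_1<U_2,\ U_1<U_3\mid E)\geq P(U_1<U_2\mid E)\,P(U_1<U_3\mid E)\,,
\end{equation}
and Stanley's theorem \cite{stanley} states that the rank of each variable has a log-concave distribution.

Jacobovic and Zuk \cite{jz} proposed to extend inequalities of this kind to intersections of clauses. Their motivation was that a random point in a hypercube escapes domination by another point exactly when a certain clause holds. This raises a general question: which ordering constraints, other than partial orders, restrict the conditional law at all?

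We show that none do, except through symmetry. Let $R$ be an ordering event of positive probability that is not a poset event. Let $G$ be the group generated by the reflection $x\mapsto1-x$ if it preserves $R$, and by the rotations $x\mapsto x+t \pmod 1$ if they all preserve $R$. Let $E$ range over the finite intersections of relabelled copies of $R$ that have positive probability. Then for every $m$, with closure in total variation,
\begin{equation}\label{eq:main}
\overline{\big\{\mathrm{Law}(U_1,\ldots,U_m\mid E)\big\}}=\big\{\text{absolutely continuous $G$-invariant laws on }[0,1]^m\big\}\,.
\end{equation}
For instance, copies of the single clause $\{U_2<U_1\}\cup\{U_3<U_1\}$ approximate every density on $[0,1]^m$. Hence a continuous inequality between probabilities that holds under all these conditionings holds for all densities.

Identity \eqref{eq:main} gives converses to the theorems of Shepp and Stanley. It also solves the version of \cite[Problem 1]{jz} in which the inequality must hold under an arbitrary background of clauses, as \eqref{eq:xyz} holds under an arbitrary background poset. The same method gives an analogue of \eqref{eq:main} for domination among random points in $[0,1]^k$, $k\geq2$.

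Section \ref{sec:main} states and proves \eqref{eq:main} in a form that covers families of events and soft constraints. Section \ref{sec:implications} presents the implications and the result for the hypercube, followed by their proofs.

\subsection{Related literature}
Correlation inequalities for linear extensions go back to Graham, Yao and Yao \cite{gyy} and Shepp \cite{shepp}; see \cite{cp} for a survey. Winkler \cite{winkler} and Brightwell \cite{brightwell} determined which pairs of poset events are positively correlated under every background poset. They fix the type of background and vary the events, whereas we vary the type of background. The clause in the example above is a monotone precedence rule, so intersections of its copies describe basic words of antimatroids. Eppstein \cite{eppstein} studied uniformly random basic words as a generalization of random linear extensions.

A second line of work asks which ordering relations can be \emph{defined} from given ones. Cameron \cite{cameron} found the five closed groups that contain the order automorphisms of $\mathbb{Q}$. Bodirsky and K\'ara \cite{bk} built on this to classify the complexity of satisfying ordering constraints, and \cite{bbs} treats the optimization version. Lemma \ref{lem:symmetry} below is a finite form of the symmetry results in \cite{cameron,bk}, and it is close to the work of Atkinson and Beals \cite{ab} on groups closed under taking patterns. We include a short proof. These results concern the set of feasible orders rather than its probability law, and the two behave differently. The clause above is closed under coordinatewise minima, so it cannot define the relation ``$U_1$ is between $U_2$ and $U_3$''. By \eqref{eq:main}, it nevertheless approximates the uniform law on that relation.

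Our closed classes are a continuous version of the functional clones of Bulatov, Dyer, Goldberg, Jerrum and McQuillan \cite{bdgjm}. Their work contains the closest earlier result: on the domain $\{0,1\}$, if all unary weights are supplied, a clone that is neither of product form nor log-supermodular contains every function. We use their idea of exploiting a failure of log-supermodularity. In our setting the domain is a continuum, and neither unary weights nor constants are supplied. Producing them from the constraint itself is the main part of the proof.

\section{A universality theorem}\label{sec:main}
A point of $[0,1]^r$ is \emph{generic} if its coordinates are distinct. An \emph{ordering weight} is a nonzero function $w:[0,1]^r\to[0,\infty)$ whose value at a generic point depends only on the order of the coordinates. We set $w=0$ at the other points and ignore them. A \emph{poset weight} is a positive multiple of the indicator of the linear extensions of a partial order on $[r]$. Constant weights are poset weights.

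A \emph{language} $\Gamma$ is any set of ordering weights. It is a \emph{poset language} if all its members are poset weights. A \emph{$\Gamma$-formula} in $x_1,\ldots,x_n$ is a finite product $\Phi$ of factors $w(x_{i_1},\ldots,x_{i_r})$, where $w\in\Gamma$ and $i_1,\ldots,i_r$ are distinct. Factors may be repeated. If $\int\Phi>0$, let $P_\Phi$ be the law of $(U_1,\ldots,U_n)$ with density proportional to $\Phi$. For indicator weights this is ordinary conditioning. Let $\Law_m(\Gamma)$ be the closure in total variation of the laws of $(U_1,\ldots,U_m)$ under $P_\Phi$, over all $n\geq m$ and all $\Phi$.

Call $\Gamma$ \emph{reversible} if each of its weights is unchanged when the order of the variables is reversed. Call it \emph{cyclic} if each weight is unchanged when the smallest variable is moved to the top. Let $G$ be the group generated by the reflection if $\Gamma$ is reversible, and by the rotations if $\Gamma$ is cyclic. It acts on all variables simultaneously.

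\begin{theorem}\label{thm:main}
For every language $\Gamma$ and every $m\geq1$:
\begin{enumerate}
\item If all weights in $\Gamma$ are constant, then $\Law_m(\Gamma)$ contains only the uniform law.
\item If $\Gamma$ is a poset language with a nonconstant weight, then $\Law_m(\Gamma)=\Law_m(\{\ind{x<y}\})$.
\item If $\Gamma$ is not a poset language, then $\Law_m(\Gamma)$ is the set of all absolutely continuous $G$-invariant laws on $[0,1]^m$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:six}
A nonconstant poset weight is neither reversible nor cyclic. The same holds for a clause of probability less than one with at least two distinct comparisons, since its complement is a poset event. Such a clause is not a poset event, because it is not contained in any single comparison. It therefore falls under part 3 with $G$ trivial. The other three groups arise from betweenness, from the cyclic order of three points, and from the crossing of two chords of a circle. The class in part 2 differs from these four, since it satisfies \eqref{eq:xyz} and has neither symmetry. Thus the sequence $(\Law_m(\Gamma))_{m\geq1}$ takes exactly six values.
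\end{remark}

\begin{remark}
The theorem is qualitative: we do not bound the number of variables needed for a given accuracy.
\end{remark}

The proof first finds the symmetries of $\Gamma$ and shows by compactness that, up to these symmetries, a variable can be fixed at any constant. From a weight that is not a poset weight we then obtain all functions of one variable. Finally, two-valued auxiliary variables give all functions of several variables.

\subsection{Closed classes}
Let $\Omega\equiv[0,1]^k$. Theorem \ref{thm:main} needs only $k=1$, but Lemmas \ref{lem:measures} and \ref{lem:switch} will also be used for $k\geq2$.

Let $L_m$ be the set of nonnegative functions on $\Omega^m$ that lie in $L^p$ for every $p<\infty$, with the metrizable topology of convergence in all these norms. Bounded a.e.\ convergence implies convergence in $L_m$. A \emph{closed class} is a sequence $\F=(\F_m)_{m\geq1}$ of closed sets $\F_m\subseteq L_m$ that contains the nonnegative constant functions and is preserved by products, permutation of variables, addition of a dummy variable, and integration over a variable. It is \emph{full} if $\F_m=L_m$ for all $m$.

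A \emph{gadget} is a function $g(x)=\lambda\int\Phi(x,y)\,dy$, where $\Phi$ is a $\Gamma$-formula and $\lambda\geq0$. It is bounded and defined at every $x$. Summing over the orders of $(x,y)$ shows that, for each fixed order of $x$, it is a polynomial with nonnegative coefficients in the spacings of $0,x_1,\ldots,x_m,1$. So for $\lambda>0$, it is positive at a generic $x\in(0,1)^m$ exactly when the order of $x$ extends to an order with $\Phi>0$.

A product of gadgets is a gadget, since their integration variables can be taken disjoint. By H\"older's inequality, the closure $\gen{\Gamma}$ of the gadgets is the smallest closed class containing $\Gamma$. The densities of the laws in $\Law_m(\Gamma)$ form the $L^1$-closure of the probability densities in $\gen{\Gamma}$. More generally, for a fixed tuple $A$ of points, the closure $\gen{\Gamma}_A$ of the functions $g(A,\cdot)$ is a closed class containing $\gen{\Gamma}$.

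For a closed class $\F$, let $\M=\M(\F)$ be the weak closure of the probability measures on $\Omega$ with a density in $\F_1$. This is a weakly compact set that contains Lebesgue measure.

\begin{lemma}\label{lem:measures}
Let $\F$ be a closed class.
\begin{enumerate}[(a)]
\item Let $\nu\equiv\nu_1\otimes\cdots\otimes\nu_q$ with $\nu_j\in\M$, and let $f\in\F_{q+m}$ be bounded. If for a.e.\ $x$ the function $f(\cdot,x)$ is continuous $\nu$-a.e., then $\int f(z,\cdot)\,\nu(dz)\in\F_m$.
\item If $\nu\in\M$, and $h\in\F_1$ is bounded and continuous $\nu$-a.e.\ with $\nu(h)>0$, then $h\nu/\nu(h)\in\M$.
\item For every nonzero continuous $h\in\F_1$ there is $\nu\in\M$ such that $h>0$ on $\operatorname{supp}\nu$ and every continuous member of $\F_1$ is constant on $\operatorname{supp}\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose densities $h_{j,N}\in\F_1$ converging weakly to $\nu_j$. The functions $\int f(z,\cdot)\prod_jh_{j,N}(z_j)\,dz$ lie in $\F_m$ and converge boundedly a.e.\ to the required limit. For (b), multiply densities converging to $\nu$ by $h$ and normalize.

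For (c), call a compact set \emph{good} if it carries a member of $\M$. Let $\nu\in\M$, and let $f\in\F_1$ be continuous with $\nu(f)>0$. Every limit point of $f^N\nu/\nu(f^N)$ lies in $\M$ and is carried by the set of maximizers of $f$ on $\operatorname{supp}\nu$. That set is therefore good. In particular, the set of maximizers of $h$ on $\Omega$ is good. By compactness of $\M$, the intersection of a chain of good sets is good, so Zorn's lemma gives a minimal good subset $C$ of it. Take $\nu\in\M$ carried by $C$. By minimality, $\operatorname{supp}\nu=C$, and every continuous $f\in\F_1$ attains its maximum over $C$ at all points of $C$.
\end{proof}

When $\delta_c\in\M$, part (a) allows us to \emph{fix} a variable at $c$.

\begin{lemma}\label{lem:constants}
Let $k=1$. Suppose that $\F_2$ contains a continuous $K$ with $K(x,y)=0$ for $x\geq y$ and $K(x,y)>0$ for $0<x<y<1$. Then $\delta_c\in\M$ for every $c\in[0,1]$.
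\end{lemma}

\begin{proof}
The set $\{c:\delta_c\in\M\}$ is closed. If it is not $[0,1]$, then it misses an interval $(a,b)$ each of whose endpoints belongs to it or to $\{0,1\}$. Put $h(x)\equiv K(a,x)K(x,b)$, where the first factor is replaced by $\int K(y,x)\,dy$ if $a=0$, and the second by $\int K(x,y)\,dy$ if $b=1$. Then $h\in\F_1$ is continuous and $\{h>0\}=(a,b)$.

Take $\nu$ from Lemma \ref{lem:measures}(c). The continuous function $\int K(y,\cdot)\,\nu(dy)\in\F_1$ vanishes at the smallest point of $\operatorname{supp}\nu$ and is positive at all its other points. Since this function is constant there, $\nu=\delta_c$ for some $c\in(a,b)$, a contradiction.
\end{proof}

\subsection{Symmetries}
Identify the order of a generic $x\in[0,1]^m$ with the permutation $\pi\in S_m$ for which $\pi(i)$ is the rank of $x_i$. Call a subset of $S_m$ \emph{definable} if it is the set of orders that the first $m$ variables take on some ordering event whose indicator lies in $\gen{\Gamma}$. Let $G_m\subseteq S_m$ be generated by the reversal $i\mapsto m+1-i$ if $\Gamma$ is reversible, and by the shift $i\mapsto i+1\pmod m$ if $\Gamma$ is cyclic.

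\begin{lemma}\label{lem:symmetry}
If $\Gamma$ contains a nonconstant weight, then $G_m$ is definable for every $m$.
\end{lemma}

\begin{proof}
Definability is preserved by intersection, relabelling, projection and addition of free variables. Let $H_m$ be the smallest definable subset of $S_m$ containing the identity. By relabelling, the smallest one containing $\sigma$ is $H_m\sigma$. Hence $H_m\sigma\subseteq H_m$ for $\sigma\in H_m$, and $H_m$ is a group. The \emph{pattern} of some entries of a permutation is their relative order. Minimality of $H_n$ and of $H_m$ gives the following property:
\begin{itemize}
\item[$(*)$] For every $J\subseteq[n]$ with $|J|=m$, the patterns of the elements of $H_n$ in the positions $J$ form exactly $H_m$. By taking inverses, the same holds for the entries with values in $J$.
\end{itemize}

Every $w\in\Gamma$ with $r$ variables is constant on each coset $H_r\sigma$. Indeed, let the event $\Psi$ define this coset, and suppose that the maximum $\mu$ of $w$ on it is positive. Then $\one_\Psi(w/\mu)^N$ converges to the indicator of an event that defines the set of maximizers. A nonempty definable subset of the coset is the whole coset. As $\Gamma$ has a nonconstant weight, it follows that $H_r\neq S_r$ for some $r$. By $(*)$ we may take $r\geq3$.

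Next we show that every element of every $H_m$ is \emph{dihedral}, that is, of the form $i\mapsto\pm i+c\pmod m$. Let $\pi\in H_n$ with $n>4r$, and let $a<b$ be the values in two neighbouring positions. Deleting one or the other of these entries gives two elements of $H_{n-1}$ whose quotient is the cycle $(a\ \ a+1\ \cdots\ b-1)$. So this cycle lies in $H_{n-1}$. Suppose that $b-a\geq2$ and $(a,b)\neq(1,n)$.
\begin{itemize}
\item If $b-a\geq r$, the patterns of the cycle include $(1\ 2\cdots r)$ and one of $(1\ 2\cdots r-1)$, $(2\ 3\cdots r)$ in $S_r$.
\item If $a\geq r$ and $b\leq n-r$, its patterns include all adjacent transpositions of $S_r$.
\end{itemize}
In both cases the patterns generate $S_r$, which is impossible. Hence $b<2r$ or $a>n-2r$. Consequently, a value $v\in J\equiv\{2r+1,\ldots,n-2r\}$ can neighbour only $v-1$ and $v+1$ in $\pi$.

If all pairs $v,v+1\in J$ are neighbours, then the values in $J$ appear monotonically. Otherwise some $v,v+1\in J$ have only one neighbour each, so they are the two end entries of $\pi$. The values in $J$ then appear as
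\[
v,\ v-1,\ \ldots,\ 2r+1,\ n-2r,\ \ldots,\ v+2,\ v+1
\]
or in the reverse order. In either case their pattern is dihedral. Taking $n=m+4r$ and using $(*)$ proves the claim.

The group $H_3$ is neither $\{123,213\}$ nor $\{123,132\}$, because the positions $\{1,2\}$ and $\{2,3\}$ must give the same $H_2$. Let $m\geq3$. If $H_3\subseteq\{123,321\}$, then all elements of $H_m$ are monotone. Otherwise $312\in H_3$, and $H_m$ has an element that begins with the pattern $312$. The only such dihedral permutation is $m,1,2,\ldots,m-1$, so $H_m$ contains all shifts. In both cases, $H_m$ contains the reversal if and only if $321\in H_3$. Thus $H_m$ is generated by a subset of $\{\text{reversal, shift}\}$ that does not depend on $m$. Since the weights are constant on cosets, $H_m\subseteq G_m$. Since all members of $\gen{\Gamma}$ are $G$-invariant, $G_m\subseteq H_m$.
\end{proof}

\subsection{Switches}
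A \emph{switch} is an ordered pair $s=(s_0,s_1)$ of distinct points of $(0,1)^k$. When $k\geq2$ we also require that $s_1-s_0$ has both a positive and a negative coordinate. We regard a switch as a variable with value $s_0$ in state $0$ and value $s_1$ in state $1$.

In this subsection, assume that $\M$ contains every probability measure carried by a switch. By Lemma \ref{lem:measures}(a), we may then sum over the states of switches with arbitrary positive weights.

A $2\times2$ matrix is \emph{realizable} on $(s,s')$ if it is a limit of matrices $\big(\alpha_i\beta_jf(s_i,s'_j)\big)_{i,j\in\{0,1\}}$, where $\alpha_i,\beta_j>0$ and $f\in\F_2$ is continuous. Realizability is preserved by limits, positive scaling of rows and columns, and entrywise products. It is also preserved by matrix products, by summing over the middle switch. Two switches are \emph{linked} if the identity matrix is realizable on them. This relation is symmetric and transitive. We use two rules.
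\begin{enumerate}[(R1)]
\item If a matrix with positive determinant is realizable on $(s,s')$, then $s$ and $s'$ are linked. Indeed, the matrix can be scaled so that its diagonal entries equal one and the other two are less than one. Its entrywise powers then converge to the identity.
\item Let each of the switches $t^1,\ldots,t^q$ be assigned to one of $s,s'$ to which it is linked. Let $f\in\F_q$ be bounded, and continuous at the points of $t^1\times\cdots\times t^q$. Let $M_{ij}$ be the value of $f$ when the switches assigned to $s$ are in state $i$ and the others are in state $j$. Then $M$ is realizable on $(s,s')$. To see this, multiply $f$ by continuous functions approximating the $q$ links, and sum over the states of $t^1,\ldots,t^q$.
\end{enumerate}
The \emph{exclusion matrix} has $M_{11}=0$ and its other entries equal to one.

\begin{lemma}\label{lem:switch}
Let $\prec$ be the coordinatewise order on $\Omega$. Suppose in addition that $\ind{x\prec y}\in\F_2$, that any two switches are linked, and that the exclusion matrix is realizable on some pair of switches. Then $\F$ is full.
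\end{lemma}

\begin{proof}
By matrix products, the exclusion matrix is realizable on every pair. Let $C_1,\ldots,C_q$ be closed boxes in $(2\eta,1-2\eta)^{km}$, where $\eta>0$, and let $\lambda_1,\ldots,\lambda_q>0$. Functions of the form $\sum_l\lambda_l\one_{C_l}$ are dense in $L_m$, so it suffices to obtain this one.

Take switches $\xi^1,\ldots,\xi^q$ and put the exclusion matrix on each pair of them. Give $\xi^l$ weight $1$ in state $0$ and weight $T\lambda_l$ in state $1$. For each lower bound $x_{ji}\geq a$ in the definition of $C_l$, take a switch $z$ linked to $\xi^l$ and add the factor $\ind{z\prec x_j}$. Here $z_0$ has all coordinates equal to $2\eta$, while $z_1$ has $a$ in coordinate $i$ and $\eta$ in the others. Treat the upper bounds symmetrically.

At most one $\xi^l$ is in state $1$, and if $\xi^l$ is, the factors say exactly that $x\in C_l$. Sum over all states and pass to the limit in the realizable matrices. This shows that
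\[
T\sum_l\lambda_l\one_{C_l}+\one_{[2\eta,1-2\eta]^{km}}\in\F_m\,.
\]
Divide by $T$ and let $T\to\infty$.
\end{proof}

\subsection{Weights that are not poset weights}
In this subsection $k=1$. Two orders are \emph{adjacent} if they differ by exchanging two consecutive variables. The linear extensions of a poset are connected under adjacency. Let $d(\sigma,\tau)$ be the number of pairs that $\sigma$ and $\tau$ order differently, and let $[\sigma,\tau]$ be the set of orders that satisfy all comparisons common to $\sigma$ and $\tau$. The next proof includes the classical fact that a set of orders containing all such intervals comes from a poset (see \cite{bw}).

\begin{lemma}\label{lem:unary}
Suppose that $\M$ contains all Dirac masses and that $\F$ contains a nonconstant ordering weight $w$. Then $\ind{x<y}\in\F_2$. If $w$ is not a poset weight, then $\F_1=L_1$.
\end{lemma}

\begin{proof}
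Take two adjacent orders with different weights, and call the exchanged variables $x,y$, with $x<y$ in the heavier order. Fix the lower variables in $(0,\eps)$ and the higher ones in $(1-\eps,1)$, in the right order. Letting $\eps\to0$ gives
\begin{equation}\label{eq:soft}
t_\beta(x,y)\equiv\ind{x<y}+\beta\ind{x>y}\in\F_2\,,
\end{equation}
where $\beta\in[0,1)$ is the ratio of the two weights. Its powers converge to $\ind{x<y}$. So $\F$ contains all poset weights, the indicators of intervals, and the function $x=\int\ind{y<x}\,dy$.

Now assume that $w$ is not a poset weight. It suffices to show that
\begin{equation}\label{eq:step}
\ind{x<c}+\theta\ind{x>c}\in\F_1\ ,\quad\forall\,c,\theta\in(0,1)\,.
\end{equation}
Indeed, products and limits then give all positive continuous nonincreasing functions. Let $u$ be a positive $C^1$ function on $[0,1]$, and let $N\geq\max|u'/u|$ be an integer. Then $u(x)x^{-N}$ is nonincreasing, so $x^N\min\{u(x)x^{-N},T\}\in\F_1$. This converges boundedly to $u$ as $T\to\infty$, and such $u$ are dense in $L_1$. By symmetry, the mirror image of \eqref{eq:step} also suffices.

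For $0<a<b<1$, a \emph{gap function} for $(a,b)$ is a bounded member of $\F_1$ that vanishes on $(a,b)$ and is positive a.e.\ elsewhere. If these exist for all $a<b$, then \eqref{eq:step} holds. To see this, restrict a gap function for $(c,b)$ to $(c-\eps,b+\eps')$, where $\eps,\eps'\to0$ are chosen so that the masses of the two pieces have ratio $(1-\theta):\theta$. This shows that $(1-\theta)\delta_c+\theta\delta_b\in\M$. Integrate $\ind{x<z}$ against this measure in $z$, and let $b\to1$.

If two adjacent orders have different positive weights, then \eqref{eq:soft} holds with $\beta>0$. The powers of $t_\beta(x,a)t_\beta(b,x)/\beta$ converge to $\ind{x\notin(a,b)}$, and we are done. So assume that adjacent orders in the support $R$ of $w$ have equal weights.

Let $Q$ be the partial order formed by the comparisons common to all orders in $R$. Since $w$ is not a poset weight, connectivity shows that $R$ misses a linear extension of $Q$, and that some missing linear extension $\sigma'$ is adjacent to an order $\sigma\in R$. The exchanged pair is incomparable in $Q$, so some $\tau\in R$ orders it as $\sigma'$ does. Then $\sigma'\in[\sigma,\tau]$. Hence there are $\sigma,\tau\in R$ with $[\sigma,\tau]\not\subseteq R$. Choose such a pair with $d(\sigma,\tau)$ minimal, and note that $d(\sigma,\tau)\geq2$.

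\emph{Case 1: $R\cap[\sigma,\tau]=\{\sigma,\tau\}$.} The weight $w'\equiv w\one_{[\sigma,\tau]}$ lies in $\F$. Among the pairs ordered differently by $\sigma$ and $\tau$, choose one pair $\{i,j\}$ and a second pair that does not contain $j$. Multiply $w'|_{x_j=a}$ by $w'|_{x_j=b}$, and integrate over all remaining variables except $x_i$. If both factors are positive, the second pair forces them to see the same order. Then $x_i$ is on the same side of $a$ and of $b$. Conversely, every $x_i\in(0,1)\setminus[a,b]$ can be completed to $\sigma$ or $\tau$, on a set of positive measure, with the other variables outside $[a,b]$. The result is a gap function for $(a,b)$.

\emph{Case 2: $R\cap[\sigma,\tau]$ contains a third order $\rho$.} By minimality $[\sigma,\rho]\subseteq R$, so $\sigma$ is adjacent to some $\sigma''\in R\cap[\sigma,\tau]$. Again by minimality, $[\sigma'',\tau]\subseteq R$. Take also $\rho'\in[\sigma,\tau]\setminus R$, and an order $\sigma'\in[\sigma,\rho']$ adjacent to $\sigma$. Since $\rho'\in[\sigma',\tau]$, minimality gives $\sigma'\notin R$.

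Suppose that the two exchanges leading from $\sigma$ to $\sigma'$ and to $\sigma''$ involve disjoint pairs. Performing both gives an order in $[\sigma'',\tau]$. So exactly one of these four orders is missing from $R$, and the other three have equal weights. Name the lower pair $x,x'$ and the upper pair $y,y'$, so that the missing order has $x>x'$ and $y>y'$. Fix $x'=c$. Fix the variables below the lower pair near $0$, and those above it, except $y$, near $1$, in the right order. Average $y$ over a short interval of which a fraction $\theta$ lies below $y'$. In the limit we obtain \eqref{eq:step}.

Suppose instead that the exchanges involve three consecutive variables $x<y<z$ of $\sigma$. These are reversed in $\tau$, so $d(\sigma,\tau)\geq3$. Write orders as words, from the smallest variable to the largest. If $\sigma''=xzy$ and $\sigma'=yxz$, then $zxy$ and $zyx$ lie in $[\sigma'',\tau]\subseteq R$. Also $yzx\notin R$, because it is at distance two from $\sigma$ and $\sigma'\in[\sigma,yzx]$. So among these six orders, $R$ contains exactly the four in which $y$ is not the smallest, and they have equal weights. Fix the other variables near $0$ and $1$, fix $y=c$, and average $z$ over a short interval of which a fraction $\theta$ lies below $c$. This gives \eqref{eq:step}. If $\sigma''=yxz$ and $\sigma'=xzy$, the same argument gives its mirror image.
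\end{proof}

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. The first half of the next proof is the familiar argument that a sublattice of a product of chains is determined by its two-dimensional projections \cite{topkis}.

\begin{lemma}\label{lem:lattice}
If an ordering weight $w$ is not a poset weight, then there are $u,v\in(0,1)^r$, with all $2r$ coordinates distinct, such that
\begin{equation}\label{eq:notlsm}
w(u)w(v)>w(u\wedge v)\,w(u\vee v)\,.
\end{equation}
\end{lemma}

\begin{proof}
Assume that no such $u,v$ exist. Then the support of $w$ is closed under $\wedge$ and $\vee$ of vectors with distinct coordinates. Let $Q$ consist of the comparisons that hold throughout the support, and let $x\in(0,1)^r$ be generic and satisfy $Q$. For each ordered pair $i\neq j$, some order in the support compares $i$ and $j$ as $x$ does. So there is $u^{ij}$ in the support whose coordinates $i,j$ are within $\eps$ of $x_i,x_j$. We may take all coordinates of all these vectors distinct. The vector $\bigvee_i\bigwedge_{j\neq i}u^{ij}$ lies in the support and is within $\eps$ of $x$ in each coordinate. Hence the support consists of all linear extensions of $Q$.

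Consider two adjacent linear extensions, say with weight $\alpha$ when $x_1<x_2$ and $\beta$ when $x_1>x_2$. Take $u$ in the first order and $v$ in the second, with $v_2<u_1<u_2<v_1$ and with $u_i$ very close to $v_i$ for $i>2$. Both $u\wedge v$ and $u\vee v$ have the second order, so $\alpha\beta\leq\beta^2$. By symmetry $\alpha=\beta$. By connectivity, $w$ is a poset weight.
\end{proof}

\begin{lemma}\label{lem:full}
If $\M$ contains all Dirac masses and $\F$ contains an ordering weight $w$ that is not a poset weight, then $\F$ is full.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:unary}, $\M$ contains all probability measures and $\ind{x<y}\in\F_2$. We check the remaining conditions of Lemma \ref{lem:switch}.

The continuous function $(y-x)_+=\int\ind{x<t<y}\,dt$ lies in $\F_2$. On switches with $s_0<s_1<t_0<t_1$, its matrix has determinant $(s_1-s_0)(t_1-t_0)>0$. By (R1), any two increasing switches are linked to a common one above them, and hence to each other. Exchanging the states shows that any two decreasing switches are linked.

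Take $u,v$ from Lemma \ref{lem:lattice} and two increasing switches $s,s'$. Assign the switch $(u_j\wedge v_j,u_j\vee v_j)$ to $s$ if $u_j>v_j$, and to $s'$ otherwise. By (R2), the matrix
\[
\begin{pmatrix}w(u\wedge v)&w(v)\\ w(u)&w(u\vee v)\end{pmatrix}
\]
is realizable on $(s,s')$. Its determinant is negative by \eqref{eq:notlsm}. By (R1), $s$ is linked to the decreasing switch $(s'_1,s'_0)$. Thus all switches are linked.

Finally, if $s_0<t_1<s_1<t_0$, then the matrix of $\ind{x<y}$ on $(s,t)$ is the exclusion matrix. It is realizable by (R2).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Part 1 is immediate, so assume that $\Gamma$ has a nonconstant weight. Allow the events given by Lemma \ref{lem:symmetry} as additional factors in gadgets. They lie in $\gen{\Gamma}$, so this changes neither $\gen{\Gamma}$ nor the symmetries of the gadgets.

Let $A\equiv(0)$ if $\Gamma$ is cyclic, and let $A$ be empty otherwise. Put $\F\equiv\gen{\Gamma}_A$. In the cyclic case, every gadget satisfies
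\begin{equation}\label{eq:rotate}
g(z,x_1,\ldots,x_m)=g(0,x_1-z,\ldots,x_m-z)
\end{equation}
at generic points of $[0,1)^{m+1}$, with differences taken modulo one. By Lemma \ref{lem:symmetry} and \eqref{eq:rotate}, for every $m$ there is a gadget $g_m$ with the following property. For generic $x\in(0,1)^m$, we have $g_m(A,x)>0$ exactly when $x$ is increasing (if $\Gamma$ is not reversible) or monotone (if $\Gamma$ is reversible).

\emph{Suppose that $\Gamma$ is not reversible.} The function $K(x,y)\equiv\int g_3(A,x,t,y)\,dt$ vanishes for $x>y$. For $0<x<y<1$ it is a positive polynomial which is $O(y-x)$. So it extends continuously to the closed square, and Lemma \ref{lem:constants} applies to $\F$. In part 2, $\Gamma$ is neither reversible nor cyclic, so Lemma \ref{lem:unary} gives $\ind{x<y}\in\gen{\Gamma}$. Each poset weight is a multiple of a product of comparisons. Hence $\gen{\Gamma}=\gen{\{\ind{x<y}\}}$, which proves part 2. In part 3, Lemma \ref{lem:full} shows that $\F$ is full.

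\emph{Suppose that $\Gamma$ is reversible.} Then we are in part 3, and every function $g(A,\cdot)$ is reflection invariant at generic points of the open cube. We show that $\F$ contains all reflection invariant members of $L_m$. Put
\[
W(x,y,z)\equiv\iint g_5(A,x,p,y,q,z)\,dp\,dq\,.
\]
In the open cube, $W$ is positive exactly when $y$ lies strictly between $x$ and $z$. It is a polynomial on each order and is $O(|x-y|\,|y-z|)$, so it extends continuously to the closed cube.

Apply Lemma \ref{lem:measures}(c) to $h(y)\equiv\iint W(x,y,z)\,dx\,dz$, which vanishes at $0$ and $1$. For the resulting $\nu$, the function $\iint W(x,\cdot,z)\,\nu(dx)\nu(dz)$ vanishes at the extreme points of $\operatorname{supp}\nu$ and is positive at its other points. So the support has at most two points. All measures in $\M(\F)$ are symmetric, and therefore
\[
\nu=\tfrac12(\delta_a+\delta_b)\ ,\quad 0<a\leq\tfrac12\ ,\quad b\equiv1-a\,.
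\]
If $a=\frac12$, repeat the argument with $h(y)\equiv\int W(\frac12,y,z)\,dz$, which then lies in $\F_1$ and vanishes at $0,\frac12,1$. So we may assume that $a<b$.

The class $\F^*\equiv\gen{\Gamma}_{(A,a,b)}$ contains the continuous function
\[
K(x,y)\equiv\iint W(p,a,b)\,W(a,b,q)\,W(p,x,y)\,W(x,y,q)\,dp\,dq\,.
\]
The first two factors force $p<a<b<q$, and the last two force $p,x,y,q$ to be monotone. Hence $K$ satisfies the condition of Lemma \ref{lem:constants}, and $\F^*$ is full by Lemma \ref{lem:full}.

Let $g$ be a gadget and $f\equiv g(A,a,b,\cdot)$. Integrate $g(A,z,z',x)\int W(z,y,z')\,dy$ against $\nu(dz)\nu(dz')$. Lemma \ref{lem:measures}(a) applies, since $g$ is bounded and continuous at generic points, while the second factor is continuous and vanishes at $z=z'$. The result is a positive multiple of
\[
g(A,a,b,x)+g(A,b,a,x)=f(x)+f(1-x)\,.
\]
By taking limits, $f(x)+f(1-x)\in\F_m$ for every $f\in\F^*_m=L_m$, as required.

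\emph{Conclusion of part 3.} If $\Gamma$ is not cyclic, we have shown that $\gen{\Gamma}$ contains every $G$-invariant member of $L_m$. If $\Gamma$ is cyclic, a $G$-invariant function of one variable is constant. One of $m+1$ variables has the form $f(x_1-z,\ldots,x_m-z)$, where $f$ is reflection invariant when $\Gamma$ is reversible. Then $f\in\F_m$, and \eqref{eq:rotate} turns approximations of $f$ by functions $g(0,\cdot)$ into approximations of the given function by gadgets. So in all cases $\gen{\Gamma}$ contains the bounded $G$-invariant densities. By truncation, $\Law_m(\Gamma)$ contains all absolutely continuous $G$-invariant laws. The reverse inclusion holds because both properties pass to limits in total variation. \qed

\section{Some implications}\label{sec:implications}

\subsection{Correlation inequalities}
The first part of the next theorem is a converse to the results of Shepp and Stanley.

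\begin{theorem}\label{thm:converse}
\leavevmode
\begin{enumerate}
\item For a language $\Gamma$, the following are equivalent.
\begin{enumerate}[(a)]
\item The events $\{U_1<U_2\}$ and $\{U_1<U_3\}$ are nonnegatively correlated under every $P_\Phi$.
\item The rank of $U_1$ has a unimodal distribution under every $P_\Phi$.
\item $\Gamma$ is a poset language or is cyclic.
\end{enumerate}
\item Suppose that $\Gamma$ is not a poset language and is neither reversible nor cyclic. Let $F$ and $D'\subseteq D$ be ordering events in $U_1,\ldots,U_m$, regarded as sets of orders. Then
\begin{equation}\label{eq:problem}
P_\Phi(F\mid D)\leq P_\Phi(F\mid D')
\end{equation}
holds for every $\Phi$ with $P_\Phi(D')>0$ if and only if $D'\subseteq F$ or $F\cap D\subseteq D'$.
\end{enumerate}
\end{theorem}

\begin{remark}
Problem 1 of \cite{jz} asks when \eqref{eq:problem} holds for $\Phi=1$, where $F$ and $D$ are intersections of clauses and $D'$ is obtained from $D$ by replacing unions with intersections. The XYZ inequality is a nontrivial instance of \eqref{eq:problem} that holds under every background poset. By part 2 and Remark \ref{rem:six}, only the trivial instances remain once the background may consist of copies of any fixed clause that has at least two comparisons and probability less than one. The theorem does not decide individual instances with $\Phi=1$.
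\end{remark}

\subsection{Random points in a hypercube}
Let $X_1,X_2,\ldots$ be i.i.d.\ uniform on $\Omega=[0,1]^k$. Following \cite{jz}, put $B_{ij}\equiv\{X_i\prec X_j\}$. A \emph{domination event} is a finite intersection of events $B_{ij}$ and their complements $\overline{B_{ij}}$ that has positive probability.

\begin{theorem}\label{thm:cube}
Let $k\geq2$ and $m\geq1$. A law on $\Omega^m$ is a limit in total variation of laws of $(X_1,\ldots,X_m)$ conditioned on domination events if and only if it is absolutely continuous and invariant under permuting the $k$ coordinates of all $m$ points simultaneously.
\end{theorem}

\begin{remark}
For $k=1$, domination events are poset events and the conclusion fails. For $k\geq2$ the theorem is not a special case of Theorem \ref{thm:main}, since only whole points may be relabelled. The choice of constraints also matters more. Conditioning on comparabilities $B_{ij}\cup B_{ji}$ gives only mixtures of laws whose $k$ coordinates are i.i.d., so two coordinates of $X_1$ can never become negatively correlated.
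\end{remark}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm:converse}}
\begin{enumerate}
\item For a poset language, (a) is \eqref{eq:xyz}. Statement (b) follows from Stanley's theorem, since the possible ranks form an interval by connectivity.

For a cyclic language, the rank of $U_1$ within any set of variables containing it is uniform, which gives (b). In particular, $U_1$ is the smallest, the middle or the largest of $U_1,U_2,U_3$ with probability $\frac13$ each. The covariance in (a) is therefore
\[
\tfrac19-P_\Phi(U_2<U_1<U_3)\,P_\Phi(U_3<U_1<U_2)\geq\tfrac19-\tfrac1{36}>0\,.
\]

Now suppose that (c) fails. By Theorem \ref{thm:main}, $\Law_m(\Gamma)$ contains every absolutely continuous reflection invariant law. Under the uniform law on $\{x_2<x_1<x_3\}\cup\{x_3<x_1<x_2\}$ the covariance equals $-\frac14$, so (a) fails.

For (b), let $\Phi$ have $n$ variables and let $q_j$ be the probability that $U_1$ has rank $j$. Under $P_\Phi$, the order statistics keep their law and are independent of the ranks. Hence $U_1$ has density
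\[
n\sum_{j=1}^nq_j\binom{n-1}{j-1}x^{j-1}(1-x)^{n-j}\,.
\]
Its derivative is $(1-x)^{n-2}$ times a polynomial in $x/(1-x)$ whose coefficients have the signs of $q_{j+1}-q_j$. By Descartes' rule of signs, the density is unimodal whenever $(q_j)$ is. A unimodal density gives $[\frac14,\frac34]$ at least the smaller of the masses of $[0,\frac14]$ and $[\frac34,1]$. This fails for all laws close to the uniform law on $[0,\frac14]\cup[\frac34,1]$, which belongs to $\Law_1(\Gamma)$. So (b) fails.

\item If $D'\subseteq F$, the right-hand side of \eqref{eq:problem} is one. If $F\cap D\subseteq D'$, the two sides have the same numerator and $P_\Phi(D')\leq P_\Phi(D)$. Otherwise, choose one order in $D'\setminus F$ and one in $(F\cap D)\setminus D'$. Under the uniform law on these two orders, the left-hand side is $\frac12$ and the right-hand side is $0$. This law lies in $\Law_m(\Gamma)$ by Theorem \ref{thm:main}, so \eqref{eq:problem} fails for some $\Phi$. \qed
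\end{enumerate}

\subsubsection{Proof of Theorem \ref{thm:cube}}
Necessity is clear. Define gadgets, $\gen{\Gamma}$ and $\gen{\Gamma}_A$ as before, with variables in $\Omega$ and $\Gamma\equiv\{\ind{x\prec y},\ind{x\not\prec y}\}$. Gadgets are bounded and invariant under simultaneous permutations of the coordinates. By dominated convergence, they are continuous at tuples of points that differ pairwise in every coordinate. Let $e_1,\ldots,e_k$ be the standard basis, $\one\equiv\sum_ie_i$, and
\[
p^i_{a,b}\equiv a\one+(b-a)e_i\ ,\quad 0<a<b<1\,.
\]
Say that $(a,b)$ and $(a',b')$ \emph{interlace} if $a<a'<b<b'$. In that case,
\begin{equation}\label{eq:interlace}
p^i_{a,b}\prec p^j_{a',b'}\iff i=j\,.
\end{equation}

\begin{enumerate}
\item \emph{Removing the symmetry.} The functions $\prod_lx_l$ and $\prod_l(1-x_l)$ are gadgets. Products of their powers show that $\delta_{c\one}\in\M(\gen{\Gamma})$ for all $c\in(0,1)$. Hence $\gen{\Gamma}$ contains
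\[
\ind{a\one\prec x}\,\ind{x\not\prec b\one}\prod_l(1-x_l)^N\,.
\]
On the closure of the region defined by the indicators, the product is maximal exactly at $p^1_{a,b},\ldots,p^k_{a,b}$. By symmetry, the normalized densities converge to the uniform law $\nu_{a,b}$ on these points. So $\nu_{a,b}\in\M(\gen{\Gamma})$.

Choose $0<a_1<\cdots<a_k<b_1<\cdots<b_k<1$ and put $A\equiv(p^i_{a_i,b_i})_{i\in[k]}$. For a gadget $g$, integrate $g(z_1,\ldots,z_k,x)\prod_{i<j}\ind{z_i\not\prec z_j}$ against $\bigotimes_i\nu_{a_i,b_i}$. By \eqref{eq:interlace}, only the images of $A$ under coordinate permutations contribute. Therefore
\[
\sum_{\pi\in S_k}g(\pi A,x)=\sum_{\pi\in S_k}g(A,\pi^{-1}x)\in\gen{\Gamma}\,.
\]
So $\gen{\Gamma}$ contains the symmetrization of every member of $\F\equiv\gen{\Gamma}_A$, and it suffices to show that $\F$ is full. From now on, $\M\equiv\M(\F)$.

\item \emph{Constants.} Fix $i$, and let $I$ be the set of pairs $(a,b)$ for which the Dirac mass at $p^i_{a,b}$ lies in $\M$. If $(a_i,b_i)$ and $(a,b)$ interlace, then reweighting $\nu_{a,b}$ by $\ind{p^i_{a_i,b_i}\prec x}$ gives this Dirac mass. By Lemma \ref{lem:measures}(b), $I$ is nonempty. The same reweighting, in either direction, shows that if one of two interlacing pairs is in $I$, then so is the other. All pairs near a given pair interlace with a common one. So $I$ is open and closed in the triangle $\{0<a<b<1\}$, and hence equals it.

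Let $a\to0$ in $\ind{p^i_{a,b}\prec x}$ and in $\ind{p^i_{a,b}\not\prec x}$. This gives $\ind{x_i>b},\ind{x_i<b}\in\F_1$. So $\F_1$ contains the indicators of all boxes, and $\M$ contains all Dirac masses.

\item \emph{Measures on switches.} Fix one argument of $\ind{x\not\prec y}$, and let its unneeded coordinates tend to $0$ or $1$. This gives the indicators of $\{x_i<c\text{ or }x_j<c'\}$ and of $\{x_i>c\text{ or }x_j>c'\}$, for all $i,j,c,c'$. By distributivity, their products give the indicators of $\{x\prec u\text{ or }x\prec v\}$ and of $\{u\prec x\text{ or }v\prec x\}$.

Let $s$ be a switch. Intersect the first set, for $u=s_0+\eps\one$ and $v=s_1+\eps'\one$, with the second, for $u=s_0-\eps\one$ and $v=s_1-\eps'\one$. Since $s_1-s_0$ has coordinates of both signs, for small $\eps,\eps'$ the intersection is the union of the cube of side $2\eps$ around $s_0$ and the cube of side $2\eps'$ around $s_1$. Letting $\eps,\eps'\to0$ with a fixed ratio shows that $\M$ contains every probability measure carried by $s$.

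\item \emph{Links.} The continuous function $\prod_l(y_l-x_l)_+=\int\ind{x\prec z\prec y}\,dz$ lies in $\F_2$. Given $s$, put $t\equiv(s_0+\eps\one,s_1+\eps\one)$ with $\eps$ small. For all switches $s'$ near $s$, the matrix of this function on $(s',t)$ is diagonal with positive diagonal entries. So $s$ is linked to $t$, to itself and to all nearby switches. It follows that all switches in the convex set
\[
C_{ij}\equiv\{s:(s_1-s_0)_i>0>(s_1-s_0)_j\}\ ,\quad i\neq j\,,
\]
are linked to each other. These sets cover all switches, and each of them meets $C_{12}$ or $C_{21}$.

Take $s\in C_{12}$. The function $\ind{x\not\prec y}$ is locally constant at the points of $s\times t$, and it equals one exactly when the two states differ. By (R2), $s$ is linked to $(t_1,t_0)\in C_{21}$. Thus all switches are linked.

Finally, on $s$ and $(s_0-\eps\one,s_1+\eps\one)$, the matrix of $\ind{x\not\prec y}$ is the exclusion matrix, and it is realizable by (R2). Lemma \ref{lem:switch} shows that $\F$ is full. \qed
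\end{enumerate}

\begin{thebibliography}{99}
\bibitem{shepp} L.~A. Shepp. The XYZ conjecture and the FKG inequality. \emph{Annals of Probability}, 10:824--827, 1982.

\bibitem{stanley} R.~P. Stanley. Two combinatorial applications of the Aleksandrov--Fenchel inequalities. \emph{Journal of Combinatorial Theory, Series A}, 31:56--65, 1981.

\bibitem{jz} R.~Jacobovic and O.~Zuk. A correlation inequality for random points in a hypercube with some implications. arXiv:2209.00346, 2022.

\bibitem{gyy} R.~L. Graham, A.~C. Yao and F.~F. Yao. Some monotonicity properties of partial orders. \emph{SIAM Journal on Algebraic and Discrete Methods}, 1:251--258, 1980.

\bibitem{cp} S.~H. Chan and I.~Pak. Linear extensions of finite posets. arXiv:2311.02743, 2023.

\bibitem{winkler} P.~M. Winkler. Correlation among partial orders. \emph{SIAM Journal on Algebraic and Discrete Methods}, 4:1--7, 1983.

\bibitem{brightwell} G.~R. Brightwell. Universal correlations in finite posets. \emph{Order}, 2:129--144, 1985.

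\bibitem{eppstein} D.~Eppstein. Antimatroids and balanced pairs. \emph{Order}, 31:81--99, 2014.

\bibitem{cameron} P.~J. Cameron. Transitivity of permutation groups on unordered sets. \emph{Mathematische Zeitschrift}, 148:127--139, 1976.

\bibitem{bk} M.~Bodirsky and J.~K\'ara. The complexity of temporal constraint satisfaction problems. \emph{Journal of the ACM}, 57(2), 2010.

\bibitem{bbs} M.~Bodirsky, \'E.~Bonnet and \v{Z}.~Semani\v{s}inov\'a. A complexity dichotomy for temporal valued constraint satisfaction problems. arXiv:2409.07285, 2024.

\bibitem{ab} M.~D. Atkinson and R.~Beals. Permutation involvement and groups. \emph{Quarterly Journal of Mathematics}, 52:415--421, 2001.

\bibitem{bdgjm} A.~A. Bulatov, M.~Dyer, L.~A. Goldberg, M.~Jerrum and C.~McQuillan. The expressibility of functions on the Boolean domain, with applications to counting CSPs. \emph{Journal of the ACM}, 60(5), 2013.

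\bibitem{bw} A.~Bj\"orner and M.~L. Wachs. Permutation statistics and linear extensions of posets. \emph{Journal of Combinatorial Theory, Series A}, 58:85--114, 1991.

\bibitem{topkis} D.~M. Topkis. The structure of sublattices of the product of $n$ lattices. \emph{Pacific Journal of Mathematics}, 65:525--532, 1976.
\end{thebibliography}

\end{document}
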